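# Generalization Error of Deep Graph Neural Networks in the Mean-field Regime: Sharp Rates without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian, He, Reinert, Szpruch and Cohen (2024) proved an $O(\alpha/n)$ bound on the expected generalization error of KL-regularized, infinitely wide graph neural networks with one hidden layer and a convex loss. Here $n$ is the number of graphs and $\alpha$ is the inverse temperature. They left deep networks open.

We show that the bound is false at depth two, and that it is restored at every depth by multiplying the prior density by a data-independent random factor $e^{\epsilon\xi}$. For smooth activations and arbitrary Lipschitz losses, the error is then $O(\min\{n^{-1/2},\alpha/(\epsilon n)\})$ for every data distribution and every temperature. A lower bound shows that this is optimal jointly in $n$, $\alpha$ and $\epsilon$. The rate $O(1/n)$ holds for almost every single draw of the prior. On average over the prior, it also holds for deep graph convolutional networks with biases and Lipschitz activations such as ReLU.

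## 1. Introduction

In the mean-field regime, a wide layer is described by the distribution of the parameters of its units (Mei et al., 2018). Aminian et al. (2024) used this description for graph convolutional networks (GCNs) and message passing graph neural networks (MPGNNs). Their main theorem bounds the expected generalization error of the KL-regularized empirical risk minimizer by a width-independent multiple of $\alpha/n$.

Their argument needs the risk to be convex in the parameter distribution. A second layer destroys this property, and they name depth as the main limitation of their result. Without convexity, the objective can have two distant minimizers between which the sample chooses. We determine what this costs and how the cost can be removed. Our contributions are the following.

- We prove an $O(1/n)$ bound that does not require a convex risk (Theorem 4.6). It uses a random tilt of the prior. In the convex case no tilt is needed, and it reduces to the theorem of Aminian et al. (2024) up to an absolute constant.
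- For GCNs and MPGNNs of any depth with smooth activations, we obtain the bound $O(\alpha/(\epsilon n))$, where $\epsilon$ is the size of the tilt. Almost every fixed draw of the prior has rate $O(1/n)$ (Proposition 4.14).
- For deep GCNs with any Lipschitz activation, we obtain $O(1/n)$ with a constant polynomial in $\alpha$ (Proposition 4.16).
- We show that randomization cannot be avoided. For a two-layer tanh GCN, every fixed prior of full support has worst-case error of order $n^{-1/2}$ once $\alpha$ is large. No random tilt of size $\epsilon$ improves on our rate (Theorem 4.17).

**Notations:** A network of depth $L$ has parameter spaces $\mathcal W_1,\dots,\mathcal W_L$, with disjoint union $\mathcal W$. Its parameter is $m=(m_l)_l\in\mathcal M:=\prod_l\mathcal P(\mathcal W_l)$. For a bounded function $f$ on $\mathcal W$ and a tuple $\nu=(\nu_l)_l$ of signed measures, put
$$\langle f,\nu\rangle=\sum_l\int f\,d\nu_l,\qquad \|f\|_*=\sum_l\sup_{\mathcal W_l}|f|,\qquad \|\nu\|_{\rm var}^2=\sum_l|\nu_l|(\mathcal W_l)^2 .$$
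We write $\mathrm{KL}(m\|\pi)=\sum_l\mathrm{KL}(m_l\|\pi_l)$ and $m_\theta=(1-\theta)m+\theta m'$. An unmarked norm is Euclidean. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\rm row}$ is the largest Euclidean norm of a row.

## 2. Our Model

### 2.1 Preliminaries

**Definition 2.1 (Random tilt).** Let $e_1,e_2,\dots$ be measurable functions on $\mathcal W$ with $\sum_j\|e_j\|_*<\infty$. Let $\xi=\sum_jg_je_j$, where the $g_j$ are i.i.d. and independent of the data. We call $\xi$

- a *uniform tilt* if $g_j$ is uniform on $[-1,1]$ and $\sum_j\|e_j\|_*\le1$;
- a *Gaussian tilt* if $g_j$ is standard normal and $\mathbb E\|\xi\|_*\le1$.

The associated seminorm is $\|\nu\|_e=(\sum_j\langle e_j,\nu\rangle^2)^{1/2}$. For a base prior $\pi\in\mathcal M$ and $\epsilon\in[0,1]$, the tilted prior $\pi^{\epsilon\xi}$ has components $\pi_l^{\epsilon\xi}\propto e^{\epsilon\xi}\pi_l$.

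A uniform tilt changes each prior density by a factor between $e^{-2\epsilon}$ and $e^{2\epsilon}$.

**Graph data samples:** A sample $z=(\mathbf F,\mathbf A,y)$ consists of node features $\mathbf F\in\mathbb R^{N\times k_0}$, an adjacency matrix $\mathbf A$ on $N\le N_{\max}$ nodes, and a label $y\in\{-1,1\}$. Let $Z_1,\dots,Z_n,\widehat Z_1$ be i.i.d. with law $\mu$, and set
$$\mu_n=\frac1n\sum_i\delta_{Z_i},\qquad \mu_{n,(1)}=\mu_n+\frac1n(\delta_{\widehat Z_1}-\delta_{Z_1}).$$

**Graph filters:** A filter assigns an $N\times N$ matrix $G(\mathbf A)$ to each graph. With $\tilde D$ the degree matrix of $\mathbf A+I$, examples are the symmetric normalized filter $\tilde D^{-1/2}(\mathbf A+I)\tilde D^{-1/2}$ and the mean aggregator $\tilde D^{-1}(\mathbf A+I)$. Put $G_\infty=\sup_{\mathbf A}\|G(\mathbf A)\|_\infty$.

### 2.2 Problem Formulation

**Units:** A unit of layer $l$ has parameter $w=(a,u)\in\mathcal W_l$, where $\mathcal W_l$ is the product of the unit balls of $\mathbb R^{k_l}$ and $\mathbb R^{q_l}$. It computes $\phi(w,x)=a\,\varphi(u\cdot x)$. Other radii can be absorbed into the activation $\varphi$. For a signed measure $\nu_l$, let $f_{\nu_l}(x)=\int\phi(w,x)\,\nu_l(dw)$. An average of $h$ units corresponds to an empirical measure, and the mean-field layer allows any probability measure.

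**Deep GCN and MPGNN:** Starting from $H^0=\mathbf F$, define $H^l[j,:]=f_{m_l}(U^l[j,:])$, where
$$U^l[j,:]=\begin{cases}G(\mathbf A)[j,:]\,H^{l-1}&\text{(GCN)},\\[2pt] \big(\mathbf F[j,:],\ \rho(G(\mathbf A)[j,:]\,\zeta(H^{l-1}))\big)&\text{(MPGNN)}.\end{cases}$$
Here $\rho$ and $\zeta$ are fixed maps, and $\zeta$ acts row by row. A network *with biases* has a last coordinate equal to $1$ appended to each $U^l[j,:]$.

We take $k_L=1$. The output is $\Psi(m,\mathbf F,\mathbf A)=\psi_N(\sum_jH^L[j])$. The mean-readout is $\psi_N(x)=x/N$ and the sum-readout is $\psi_N(x)=x$. For $L=1$ these are the two architectures of Aminian et al. (2024).

**Risks:** We abbreviate $\ell(m,z)=\ell(\Psi(m,\mathbf F,\mathbf A),y)$ and set $\mathrm R(m,\mu)=\int\ell(m,z)\,\mu(dz)$.

**Generalization error:** For an algorithm $m(\mu_n)$, which may also depend on $\xi$, let
$$\overline{\rm gen}_\xi=\mathbb E\big[\mathrm R(m(\mu_n),\mu)-\mathrm R(m(\mu_n),\mu_n)\,\big|\,\xi\big],\qquad \overline{\rm gen}=\mathbb E\,\overline{\rm gen}_\xi .$$

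## 3. Related Works

**Graph classification and generalization error:** The Rademacher and PAC-Bayesian bounds of Garg et al. (2020), Liao et al. (2021) and Ju et al. (2023) allow depth. They have rate $n^{-1/2}$ and grow with the width.

**Generalization and over-parameterization:** The closest results are the $O(1/n)$ bounds of Aminian et al. (2023, 2024), which assume convexity in the parameter measure. We adapt the scheme of the 2024 paper, in which the generalization error is bounded both above and below by a distance between neighbouring minimizers. For mean-field neural ODEs, Jabir et al. (2019) obtain generalization bounds under sufficiently strong regularization. Daudin and Delarue (2025) allow any regularization and prove uniqueness and stability of the minimizer for an open dense set of data distributions. Our bounds hold for every distribution, with constants that do not depend on it.

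**Stabilization by random perturbation:** Random linear perturbations are a standard source of stability in online learning (Kalai and Vempala, 2005). Non-convex Lipschitz costs were treated by Agarwal et al. (2019) and Suggala and Netrapalli (2020), and Gaussian process perturbations by Block et al. (2022, 2024). Hazan's monograph (Lemma 14.3) proves stability for arbitrary Lipschitz costs within a Gaussian-width analysis. A related effect is the rounding of phase transitions by random fields (Aizenman and Wehr, 1990).

The case $\eta=0$ of Theorem 4.6 is an estimate of this type after a kernel embedding, and we claim no novelty for that mechanism. Our Proposition 4.5 assumes no Lipschitz condition. This allows us to combine it with the curvature of the entropy, which is how we reach non-smooth activations.

**Other techniques used:** We borrow the following ideas:

- the replace-one identity (Bousquet and Elisseeff, 2002);
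- Hessian traces of smoothed value functions (Abernethy et al., 2014);
- power-series kernels for activations (Shalev-Shwartz et al., 2011);
- sliding paraboloids (see Savin, 2007);
- offset complexities (Liang et al., 2015);
- the principle that non-unique minimizers cause slow rates (see Mendelson, 2008).

## 4. The Generalization Error of Non-convex KL-Regularized Risk Minimization

We study the objective
$$\mathcal V^\alpha_\xi(m,\mu_n)=\mathrm R(m,\mu_n)+\frac1\alpha\mathrm{KL}(m\|\pi^{\epsilon\xi}).$$
A *Gibbs measure* is any global minimizer. Let $m^\alpha(\mu_n)$ be any choice of Gibbs measure that is measurable in $(\mu_n,\xi)$. For the networks considered below such a choice exists, since $\mathcal M$ is compact and the objective is lower semicontinuous. The case $\epsilon=0$ is the estimator of Aminian et al. (2024).

The tilt enters through the identity
$$\mathrm{KL}(m\|\pi^{\epsilon\xi})=\mathrm{KL}(m\|\pi)-\epsilon\langle\xi,m\rangle+\sum_l\log\int e^{\epsilon\xi}d\pi_l. \tag{1}$$
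Hence $m^\alpha(\mu_n)$ minimizes the untilted objective up to an error $2\epsilon\|\xi\|_*/\alpha$. Even for $\epsilon=1$, this has the same order as the regularization weight.

In Sections 4.1 and 4.2, the spaces $\mathcal W_l$ and the function $\ell(m,z)$ are generic.

**Assumption 4.1 (Loss function).** The function $\ell$ is bounded, and there is a seminorm $\|\cdot\|_\phi$ with $|\ell(m,z)-\ell(m',z)|\le\|m-m'\|_\phi$ for all $m,m',z$.

**Assumption 4.2 (Splitting).** There are $\eta,\Lambda\ge0$ with $\|\nu\|_\phi\le\eta\|\nu\|_{\rm var}+\Lambda\|\nu\|_e$ for all $\nu$.

**Assumption 4.3 (Convexity defect).** There is $\beta\ge0$ with the following property. For any Gibbs measures $m,m'$ of two data sets with the same tilt, all $z$ and all $\theta\in[0,1]$,
$$\ell(m_\theta,z)\le(1-\theta)\ell(m,z)+\theta\ell(m',z)+\tfrac\beta2\theta(1-\theta)\|m-m'\|_{\rm var}\|m-m'\|_\phi .$$

**Assumptions discussion:** The entropy stabilizes the part of the loss measured by $\eta$, and the tilt stabilizes the part measured by $\Lambda$. If $\eta=0$, Assumption 4.3 is not needed and $\alpha\beta\eta$ is read as $0$. If $\Lambda=0$, we allow $\epsilon=0$ and read $\Lambda/\sqrt\epsilon$ as $0$. Otherwise $\epsilon>0$ in all bounds that involve it.

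### 4.1 Generalization Error via Stability

We begin with an upper and a lower bound in terms of the same distance. The proofs are in Appendix B.

**Proposition 4.4.** Under Assumptions 4.1–4.3 with $\alpha\beta\eta<1$,
$$(1-\alpha\beta\eta)\,\overline{\rm gen}\le\eta\sqrt{\frac{2\alpha\,\overline{\rm gen}}n}+\Lambda\,\mathbb E\|m^\alpha(\mu_n)-m^\alpha(\mu_{n,(1)})\|_e .$$

**Proposition 4.5.** For any bounded loss and any uniform or Gaussian tilt, $\overline{\rm gen}_\xi\ge0$ and
$$\overline{\rm gen}\ge\frac{\epsilon n}{2\alpha}\Big(\mathbb E\|m^\alpha(\mu_n)-m^\alpha(\mu_{n,(1)})\|_e\Big)^2 .$$

Together they give the main result.

**Theorem 4.6 (Generalization error without convexity).** Let $\xi$ be a uniform or Gaussian tilt, and let Assumptions 4.1–4.3 hold with $\alpha\beta\eta<1$. For every $\mu$ and every $n\ge1$,
$$0\le\overline{\rm gen}\le\frac{2\alpha}{n}\left(\frac{\eta+\Lambda/\sqrt\epsilon}{1-\alpha\beta\eta}\right)^2 .$$

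**Remark 4.7 (Comparison with Aminian et al., 2024).** Take one layer with an arbitrary unit function bounded by $M_\phi$, a convex $M_{\ell'}$-Lipschitz loss, and a linear readout with Lipschitz constant $L_\psi$. Their proof also uses linearity of the readout. The assumptions hold with $\beta=\Lambda=\epsilon=0$ and $\eta^2=C:=(M_{\ell'}M_\phi L_\psi N_{\max})^2$, so Theorem 4.6 gives $2\alpha C/n$.

They state the bound $\alpha C/n$. The estimate derived in their appendix has $\sqrt2$ where their proposition has $1/\sqrt2$, which leads to $4\alpha C/n$.

### 4.2 Generalization Error via Rademacher Complexity

By Markov's inequality, Theorem 4.6 applies to most priors for each fixed $n$. We now show that one draw of the prior serves all $n$ at once. The proofs are in Appendix C.

**Assumption 4.8.** The $\mathcal W_l$ are compact metric spaces, the tilt is uniform with continuous $e_j$, and
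$$\|\nu\|_\phi^2\le\sum_j\lambda_j^2\langle e_j,\nu\rangle^2,\qquad\text{where }\ \Lambda_*^2:=\sum_j\lambda_j^2<\infty .$$

**Proposition 4.9 (Quadratic growth).** Let Assumptions 4.1 and 4.8 hold, and fix $\mu$, $\alpha$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\xi$, there is $m^\star$ such that
$$\mathcal V^\alpha_\xi(m,\mu)\ge\mathcal V^\alpha_\xi(m^\star,\mu)+\frac{\epsilon\delta}{2\alpha}\|m-m^\star\|_e^2\qquad\text{for all }m\in\mathcal M .$$

**Theorem 4.10 (A fixed draw of the prior).** In the same setting, with probability at least $1-\delta$ over $\xi$,
$$\overline{\rm gen}_\xi\le\frac{13\,\alpha\Lambda_*^2}{\epsilon\,\delta\,n}\qquad\text{for all }n\ge1 .$$
In particular, $\overline{\rm gen}_\xi=O(1/n)$ for almost every $\xi$.

The usual uniform convergence argument supplies a complementary bound.

**Proposition 4.11.** If Assumptions 4.1 and 4.2 hold with $\eta=0$, then $\overline{\rm gen}_\xi\le3\Lambda/\sqrt n$ for all $\alpha$, $\epsilon$ and $\xi$.

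### 4.3 Over-Parameterized Deep GCN and MPGNN with Smooth Activations

The proofs for this subsection and the next are in Appendix D.

**Assumption 4.12 (Network).** The features satisfy $\|\mathbf F\|_{\rm row}\le B_f$. The maps $\varphi,\rho,\zeta$ and $\ell(\cdot,y)$ are Lipschitz with constants $L_\varphi,L_\rho,L_\zeta$ and $M_{\ell'}$. Each $\psi_N$ is Lipschitz.

We use the following constants, all taken to be positive.

- $M=M_{\ell'}\max_NN\operatorname{Lip}(\psi_N)$. It equals $M_{\ell'}$ for the mean-readout.
- $r=L_\varphi G_\infty$ for a GCN, and $r=L_\varphi L_\rho L_\zeta G_\infty$ for an MPGNN. We set $\Gamma^2=\sum_{l=0}^{L-1}r^{2l}$.
- $B$ bounds $\|U^l\|_{\rm row}$ over all layers, graphs and parameters. It is finite by induction on $l$.
- $\bar k=\max_l\max(k_l,q_l)$ and $d=\max_l(k_l+q_l)$.

**Lemma 4.13.** Under Assumption 4.12, Assumption 4.1 holds with
$$\|\nu\|_\phi=M\sum_{l=1}^Lr^{L-l}\sup_{\|x\|\le B}\|f_{\nu_l}(x)\| .$$

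The *trigonometric tilt* is the uniform tilt whose functions are $t_\omega\cos(\omega\cdot w)\mathbf 1_{\mathcal W_l}$ and $t_\omega\sin(\omega\cdot w)\mathbf 1_{\mathcal W_l}$, for $l\le L$ and $\omega\in\mathbb Z^{k_l+q_l}$. Here $t_\omega=c_0(1+\|\omega\|)^{-d-2}$, and $c_0$ is fixed by $2\sum_{l,\omega}(1+\|\omega\|)t_\omega=1$. Every realization is $1$-Lipschitz on each $\mathcal W_l$.

**Proposition 4.14 (Smooth activations).** Consider a GCN or MPGNN of any depth under Assumption 4.12. Let $\pi$, $\mu$, $\alpha>0$ and $\epsilon\in(0,1]$ be arbitrary.

(a) Suppose $\varphi(t)=\sum_pc_pt^p$ on $[-B,B]$, with radius of convergence larger than $B$. Let $S=\sum_p((p+1)|c_p|B^p)^{2/3}$. For a Gaussian tilt that depends only on $\varphi$, $B$ and the dimensions,
$$\overline{\rm gen}\le\frac{4\,\alpha\,M^2\Gamma^2L^2\,\bar k\,S^3}{\epsilon\,n}.$$

(b) Suppose $\varphi\in C^{2d+3}$, and use the trigonometric tilt. There is a constant $C$, depending only on $\varphi,L,d,B,r,M$, such that
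$$\overline{\rm gen}\le C\min\Big\{\frac1{\sqrt n},\frac\alpha{\epsilon n}\Big\}.$$
Moreover, with probability at least $1-\delta$, we have $\overline{\rm gen}_\xi\le C\alpha/(\epsilon\delta n)$ for all $n$.

Neither part requires a convex loss or a linear readout. Part (b) covers tanh, sigmoid, softplus and GELU for every $B$. For a tanh GCN with the mean aggregator, the mean-readout, the logistic loss and $B_f\le1$, we may take $B=r=M=1$. Part (a) then gives $O(\alpha L^3\bar k/(\epsilon n))$ with an absolute constant.

### 4.4 Over-Parameterized Deep GCN with Lipschitz Activations

For non-smooth activations we use both terms of Assumption 4.2. Consider a GCN with biases under Assumption 4.12, with a convex loss and the mean- or sum-readout. Assume that each $\pi_l$ is supported on an axis-parallel cube in $\mathcal W_l$, on which it has a density with Lipschitz logarithm. Use the trigonometric tilt. Below, $C$ depends only on $\varphi,L,d,B,r,M$ and $\pi$.

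**Lemma 4.15.** In this setting, Assumption 4.3 holds with $\beta=C(1+\alpha)$.

**Proposition 4.16 (Lipschitz activations).** In this setting, for all $\mu$, $\alpha>0$, $\epsilon\in(0,1]$ and $n$,
$$\overline{\rm gen}\le\frac{C\alpha(1+\alpha)^{4d+4}}{\epsilon\,n}.$$

### 4.5 A Matching Lower Bound

Consider the two-layer GCN without biases, with $(k_0,k_1,k_2)=(2,1,1)$, $\varphi=\tanh$, the symmetric normalized filter, the mean-readout and the logistic loss. The following theorem is proved in Appendix E.

**Theorem 4.17.** There are two labelled graphs $z_1,z_2$ and an absolute constant $c>0$ with the following property. For every prior $\pi$ of full support there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and any choice of Gibbs measures:

(a) For $\epsilon=0$, some distribution on $\{z_1,z_2\}$ has $\overline{\rm gen}\ge c/\sqrt n$ for all $n\ge1$.

(b) Let $\epsilon\in(0,1]$, and let $\xi$ be any random continuous function, independent of the data, with $\mathbb E\|\xi\|_*\le1$. For every $n$, some distribution on $\{z_1,z_2\}$ has
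$$\overline{\rm gen}\ge c\min\Big\{\frac1{\sqrt n},\frac\alpha{\epsilon n}\Big\}.$$

Proposition 4.14(b) applies to this network. Its dependence on $n$, $\alpha$ and $\epsilon$ is therefore optimal.

### 4.6 Comparison to Previous Works

In the table, $h$ is the width. The finite-width Gibbs algorithm in the mean-field scaling has inverse temperature $\alpha h$.

| Approach | Depth | Requirement | Valid as $h\to\infty$ | Rate |
|---|---|---|---|---|
| Garg et al. (2020), Liao et al. (2021), Ju et al. (2023) | any | norm bounds | no | $n^{-1/2}$ |
| Gibbs algorithm (Xu and Raginsky, 2017) | any | bounded loss | no | $\alpha h/n$ |
| Aminian et al. (2024) | one | convex risk | yes | $\alpha/n$ |
| **Proposition 4.14** | **any** | smooth activation, tilt | yes | $\min\{n^{-1/2},\alpha/(\epsilon n)\}$, **optimal** |
| **Proposition 4.16** | **any** | Lipschitz activation, convex loss, biases, tilt | yes | $\mathrm{poly}(\alpha)/(\epsilon n)$ |

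The first row gives high-probability bounds, and the others bound the expected error.

## 5. Conclusions and Future Work

The $O(\alpha/n)$ bound for one-hidden-layer graph networks fails at depth two for a fixed prior. With a randomly tilted prior and a smooth activation it holds at every depth and temperature, and we have determined the optimal dependence on the size of the tilt.

Like the theorem they extend, our results concern global minimizers and do not address their computation. Each layer has infinitely many units, but the node features passed between layers have finite dimension. For Lipschitz activations we have not proved the almost-sure statement, and we do not claim that the exponent of $\alpha$ is optimal.

## Appendix A. Preliminaries

**Lemma A.1 (Strong convexity of KL).** If $\mathrm{KL}(m\|\pi)$ and $\mathrm{KL}(m'\|\pi)$ are finite, then
$$\mathrm{KL}(m_\theta\|\pi)\le(1-\theta)\mathrm{KL}(m\|\pi)+\theta\,\mathrm{KL}(m'\|\pi)-\tfrac12\theta(1-\theta)\|m-m'\|_{\rm var}^2 .$$

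*Proof.* The convexity gap equals $(1-\theta)\mathrm{KL}(m\|m_\theta)+\theta\,\mathrm{KL}(m'\|m_\theta)$. Pinsker's inequality in each layer bounds it below by $\frac12[(1-\theta)\theta^2+\theta(1-\theta)^2]\|m-m'\|_{\rm var}^2$. ∎

**Lemma A.2 (Sudakov–Fernique; Adler and Taylor, 2007, Section 2.2).** Let $X,Y$ be separable, almost surely bounded Gaussian processes. If $\mathbb EX_s=\mathbb EY_s$ and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Lemma A.3 (Symmetrization with an offset).** Let $(F_m)$ be a separable, uniformly bounded family of functions of $z$, and let $o(m)$ be bounded and deterministic. Let $\gamma_i$ be independent standard normals and $\kappa=1/\mathbb E|\gamma_1|$, so that $\kappa^2<1.6$. Then
$$\mathbb E\sup_m\Big[\int F_m\,d(\mu-\mu_n)-o(m)\Big]\le\mathbb E\sup_m\Big[\frac{2\kappa}n\sum_i\gamma_iF_m(Z_i)-o(m)\Big].$$

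*Proof.* Introduce an independent copy of the sample and random signs $\sigma_i$. Split the supremum in two, giving half of the offset to each part. This yields the bound $\mathbb E\sup_m[\frac2n\sum_i\sigma_iF_m(Z_i)-o(m)]$. Now realize $\sigma_i=\operatorname{sign}\gamma_i=\kappa\,\mathbb E[\gamma_i\mid\operatorname{sign}\gamma_i]$ and apply Jensen's inequality. ∎

## Appendix B. Proofs and Details of Section 4.1

Write $m=m^\alpha(\mu_n)$, $m'=m^\alpha(\mu_{n,(1)})$ and $\nu=m'-m$. Define
$$\Delta(\cdot)=\ell(\cdot,Z_1)-\ell(\cdot,\widehat Z_1),\qquad D=\Delta(m')-\Delta(m).$$
The two objectives are related by
$$\mathcal V^\alpha_\xi(\cdot,\mu_{n,(1)})=\mathcal V^\alpha_\xi(\cdot,\mu_n)-\Delta/n. \tag{2}$$
Adding the optimality inequalities for $m$ and $m'$ gives $D\ge0$.

Since $m$ is symmetric in $Z_1,\dots,Z_n$ and independent of $\widehat Z_1$, we have $\overline{\rm gen}_\xi=-\mathbb E[\Delta(m)\mid\xi]$. Exchanging $Z_1$ and $\widehat Z_1$ gives $\overline{\rm gen}_\xi=\mathbb E[\Delta(m')\mid\xi]$. Therefore
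$$\mathbb E[D\mid\xi]=2\,\overline{\rm gen}_\xi\ge0. \tag{3}$$

**Proof of Proposition 4.4.** Assumption 4.1 gives $D\le2\|\nu\|_\phi$, so $\overline{\rm gen}\le\mathbb E\|\nu\|_\phi$. If $\eta=0$, the claim follows from Assumption 4.2.

Otherwise, let $J=\alpha\mathcal V^\alpha_\xi(\cdot,\mu_n)$ and $Q=\|\nu\|_{\rm var}^2-\alpha\beta\|\nu\|_{\rm var}\|\nu\|_\phi$. By Lemma A.1 and Assumption 4.3,
$$J(m)\le J(m_\theta)\le(1-\theta)J(m)+\theta J(m')-\tfrac12\theta(1-\theta)Q .$$
Dividing by $\theta$ and letting $\theta\to0$ gives $J(m')-J(m)\ge Q/2$. The same argument applies to the second objective, with the roles of $m$ and $m'$ exchanged. Adding the two results and using (2) gives $Q\le\alpha D/n$. Solving this quadratic inequality,
$$\|\nu\|_{\rm var}\le\sqrt{\alpha D/n}+\alpha\beta\|\nu\|_\phi .$$
Assumption 4.2 now yields
$$(1-\alpha\beta\eta)\|\nu\|_\phi\le\eta\sqrt{\alpha D/n}+\Lambda\|\nu\|_e .$$
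Take expectations, and use Jensen's inequality and (3). ∎

**Proof of Proposition 4.5.** Non-negativity is (3). Assume $\epsilon>0$ and put $t=\alpha/(\epsilon n)$.

*Step 1: a convex value function.* Fix $p\ge1$. Condition on the data and on $(g_j)_{j>p}$. Until the last step, $\mathbb E$ averages only over $g=(g_1,\dots,g_p)$. For $\tilde m\in\mathcal M$ let
$$x(\tilde m)=(\langle e_j,\tilde m\rangle)_{j\le p},\qquad J(\tilde m)=\frac{\alpha\mathrm R(\tilde m,\mu_n)+\mathrm{KL}(\tilde m\|\pi)}\epsilon-\sum_{j>p}g_j\langle e_j,\tilde m\rangle,$$
and define
$$\Phi(g,s)=\sup_{\tilde m}\{g\cdot x(\tilde m)+s\Delta(\tilde m)-J(\tilde m)\}.$$
This function is convex and $K$-Lipschitz on $\mathbb R^{p+1}$, for some finite $K$. By (1) and (2), the supremum is attained by $m$ at $(g,0)$ and by $m'$ at $(g,t)$. Hence
$$(x(m),\Delta(m))\in\partial\Phi(g,0),\qquad(x(m'),\Delta(m'))\in\partial\Phi(g,t). \tag{4}$$

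For $0<h<t/2$, let $\Phi_h$ be the convolution of $\Phi$ with a smooth probability density supported in the ball of radius $h^2$. Then $\Phi_h$ is smooth and convex, has bounded second derivatives, and satisfies $|\Phi_h-\Phi|\le Kh^2$. The inequality $\Phi(g+v,s)-\Phi(g,s)\le\sup_{\tilde m}v\cdot x(\tilde m)$ passes to $\Phi_h$. Thus
$$v\cdot\nabla_g\Phi_h\le\Big\|\sum_{j\le p}v_je_j\Big\|_*\qquad\text{everywhere, for all }v\in\mathbb R^p. \tag{5}$$

*Step 2: the trace bound.* We claim that $\mathbb E\operatorname{tr}\nabla_g^2\Phi_h(g,s)\le1$ for every $s$.

For a uniform tilt, (5) gives $|\partial_j\Phi_h|\le\|e_j\|_*$. Integrating in $g_j$ gives $\mathbb E\,\partial_j^2\Phi_h\le\|e_j\|_*$, and these bounds sum to at most $1$.

For a Gaussian tilt, integration by parts and (5) give
$$\mathbb E\operatorname{tr}\nabla_g^2\Phi_h=\mathbb E[g\cdot\nabla_g\Phi_h]\le\mathbb E\Big\|\sum_{j\le p}g_je_j\Big\|_* .$$
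By Jensen's inequality, the right side is at most the unconditional mean of $\|\xi\|_*$, which is at most $1$.

*Step 3: mixed derivatives.* The Hessian of $\Phi_h$ is positive semidefinite, so
$$\|\partial_s\nabla_g\Phi_h\|^2\le\partial_s^2\Phi_h\cdot\operatorname{tr}\nabla_g^2\Phi_h .$$
Integrate the square root over $s\in[h,t-h]$ and over $g$. The Cauchy–Schwarz inequality and Step 2 give
$$\big(\mathbb E\|\nabla_g\Phi_h(g,t-h)-\nabla_g\Phi_h(g,h)\|\big)^2\le t\,\mathbb E[\partial_s\Phi_h(g,t-h)-\partial_s\Phi_h(g,h)]. \tag{6}$$

*Step 4: limits.* By convexity and (4),
$$\partial_s\Phi_h(g,h)\ge\frac{\Phi_h(g,h)-\Phi_h(g,0)}h\ge\Delta(m)-2Kh .$$
Similarly, $\partial_s\Phi_h(g,t-h)\le\Delta(m')+2Kh$. So the right side of (6) is at most $t(\mathbb ED+4Kh)$.

As $h\to0$, the convex functions $\Phi_h(\cdot,h)$ converge uniformly to $\Phi(\cdot,0)$. Every limit point of their gradients at $g$ is therefore a subgradient of $\Phi(\cdot,0)$ at $g$. For almost every $g$ this subgradient is unique, and by (4) it equals $x(m)$. In the same way, $\nabla_g\Phi_h(g,t-h)\to x(m')$ for almost every $g$. Bounded convergence in (6) gives
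$$\mathbb E\|x(m')-x(m)\|\le\sqrt{t\,\mathbb ED}.$$
Average over the conditioning using Jensen's inequality, and let $p\to\infty$ by monotone convergence. With (3), we obtain $(\mathbb E\|\nu\|_e)^2\le2t\,\overline{\rm gen}$. ∎

**Proof of Theorem 4.6.** The two propositions give
$$(1-\alpha\beta\eta)\,\overline{\rm gen}\le\big(\eta+\Lambda/\sqrt\epsilon\big)\sqrt{2\alpha\,\overline{\rm gen}/n}.$$
Since $0\le\overline{\rm gen}<\infty$, the claim follows by rearranging. ∎

## Appendix C. Proofs and Details of Section 4.2

**Proof of Proposition 4.9.** Under the assumptions, $\mathcal M$ is weakly compact and $\mathrm R(\cdot,\mu)$ is continuous. Hence $J=(\alpha\mathrm R(\cdot,\mu)+\mathrm{KL}(\cdot\|\pi))/\epsilon$ is lower semicontinuous.

Fix $p$, and let $x(m)=(\langle e_j,m\rangle)_{j\le p}$ and $b_j=\|e_j\|_*$. Let $A_p$ be the set of $g\in[-1,1]^p$ for which some $m^\star$ satisfies
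$$J(m)-g\cdot x(m)\ge J(m^\star)-g\cdot x(m^\star)+\tfrac\delta2\|x(m)-x(m^\star)\|^2\quad\text{for all }m. \tag{7}$$
This set is closed, by compactness and lower semicontinuity.

For $y$ in the box $Y=\prod_{j\le p}[-1+\delta b_j,\,1-\delta b_j]$, choose a minimizer $m_y$ of
$$J(m)-y\cdot x(m)-\tfrac\delta2\|x(m)\|^2 .$$
Put $T(y)=y+\delta x(m_y)\in[-1,1]^p$. The displayed function differs by a constant from
$$J(m)-T(y)\cdot x(m)-\tfrac\delta2\|x(m)-x(m_y)\|^2 .$$
So $m_y$ minimizes the latter as well, which means that $T(y)\in A_p$.

Adding the optimality inequalities for $y$ and $y'$ gives $(y-y')\cdot(x(m_y)-x(m_{y'}))\ge0$. Hence $\|T(y)-T(y')\|\ge\|y-y'\|$. Thus $Y$ is the image of a subset of $A_p$ under a $1$-Lipschitz map. Such maps do not increase outer Lebesgue measure, so
$$\mathbb P\big((g_j)_{j\le p}\in A_p\big)\ge\prod_{j\le p}(1-\delta b_j)\ge1-\delta .$$

Consequently, with probability at least $1-\delta$, (7) holds for infinitely many $p$. On this event, take a weakly convergent subsequence of the corresponding $m^\star$. The series $\sum_jg_j\langle e_j,m\rangle$ and $\sum_j\langle e_j,m-m'\rangle^2$ converge uniformly in $m,m'$. By lower semicontinuity of $J$, (7) passes to the limit. Multiply the limit inequality by $\epsilon/\alpha$ and use (1). ∎

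**Proof of Theorem 4.10.** Fix $\xi$ in the event of Proposition 4.9. This event does not depend on $n$. Put $c=\epsilon\delta/(2\alpha)$, $\hat m=m^\alpha(\mu_n)$ and
$$F_m=\ell(m,\cdot)-\ell(m^\star,\cdot),\qquad X(m)=\int F_m\,d(\mu-\mu_n).$$
Since $m^\star$ does not depend on the sample, $\overline{\rm gen}_\xi=\mathbb EX(\hat m)$. Moreover,
$$X(\hat m)=[\mathcal V^\alpha_\xi(\hat m,\mu)-\mathcal V^\alpha_\xi(m^\star,\mu)]+[\mathcal V^\alpha_\xi(m^\star,\mu_n)-\mathcal V^\alpha_\xi(\hat m,\mu_n)]\ge c\|\hat m-m^\star\|_e^2 .$$
Hence $X(\hat m)\le\sup_m[2X(m)-c\|m-m^\star\|_e^2]$.

Apply Lemma A.3, and then Lemma A.2 conditionally on the sample. The required comparison of increments is
$$\frac1n\sum_i(F_m-F_{m'})^2(Z_i)\le\sum_j\lambda_j^2\langle e_j,m-m'\rangle^2,$$
which follows from Assumptions 4.1 and 4.8. We obtain
$$\overline{\rm gen}_\xi\le\mathbb E\sup_m\sum_j\Big[\frac{4\kappa}{\sqrt n}\lambda_j\gamma_j\langle e_j,m-m^\star\rangle-c\langle e_j,m-m^\star\rangle^2\Big]\le\frac{4\kappa^2\Lambda_*^2}{cn}.$$
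The last step maximizes each quadratic separately. The claim follows from $8\kappa^2<13$. ∎

**Proof of Proposition 4.11.** Lemma A.3 with zero offset, followed by Lemma A.2, gives
$$\overline{\rm gen}_\xi\le\frac{2\kappa\Lambda}{\sqrt n}\,\mathbb E\Big\|\sum_j\gamma_je_j\Big\|_* .$$
The expectation is at most $1$ for either kind of tilt, and $2\kappa<3$. ∎

## Appendix D. Proofs and Details of Sections 4.3 and 4.4

### D.1 GCN and MPGNN with smooth activations

**Proof of Lemma 4.13.** Let $\nu=m'-m$. Each $f_{m_l}$ is $L_\varphi$-Lipschitz. The map $H^{l-1}\mapsto U^l$ is $(r/L_\varphi)$-Lipschitz for $\|\cdot\|_{\rm row}$. Therefore
$$\|H^l(m')-H^l(m)\|_{\rm row}\le\sup_{\|x\|\le B}\|f_{\nu_l}(x)\|+r\,\|H^{l-1}(m')-H^{l-1}(m)\|_{\rm row}. \tag{8}$$
Iterate this inequality. The readout and the loss contribute the factor $M$. The loss is bounded because the outputs are bounded. ∎

**Proof of Proposition 4.14(a).** We may assume $S>0$, and we omit all $p$ with $c_p=0$. Set
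$$s_p=((p+1)|c_p|B^p)^{2/3},\qquad t_p=\frac{s_p}{(p+1)\,L\,S\sqrt{2\bar k}} .$$
On layer $l$, take as functions $e_j$ the coordinates of $t_p\,a\otimes u^{\otimes p}$ in an orthonormal basis of $\mathbb R^{k_l}\otimes\mathrm{Sym}^p(\mathbb R^{q_l})$, extended by zero to the other layers. Their number grows polynomially in $p$, while $t_p$ decays geometrically. Hence $\sum_j\|e_j\|_*<\infty$.

On $\mathcal W_l$ we have
$$\|a\otimes u^{\otimes p}-a'\otimes u'^{\otimes p}\|^2\le2\|a-a'\|^2+2p^2\|u-u'\|^2 .$$
Let $g,\gamma,\gamma'$ be standard normal vectors. Lemma A.2, with comparison process $\sqrt2(\gamma\cdot a+p\,\gamma'\cdot u)$, gives
$$\mathbb E\sup_{a,u}\langle g,a\otimes u^{\otimes p}\rangle\le(p+1)\sqrt{2\bar k}.$$
By the symmetry $a\mapsto-a$, the same bound holds for the supremum of the absolute value. Thus $\mathbb E\|\xi\|_*\le L\sum_pt_p(p+1)\sqrt{2\bar k}=1$, and $\xi$ is a Gaussian tilt.

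Put $T_{l,p}=\int a\otimes u^{\otimes p}\,d\nu_l$, so that $\|\nu\|_e^2=\sum_{l,p}t_p^2\|T_{l,p}\|^2$. For $\|x\|\le B$,
$$\|f_{\nu_l}(x)\|\le\sum_p|c_p|B^p\|T_{l,p}\|\le\Big(\sum_p\frac{c_p^2B^{2p}}{t_p^2}\Big)^{1/2}\Big(\sum_pt_p^2\|T_{l,p}\|^2\Big)^{1/2}.$$
The first sum on the right equals $2\bar kL^2S^3$. By Lemma 4.13 and the Cauchy–Schwarz inequality over layers, Assumption 4.2 holds with $\eta=0$ and $\Lambda^2=2M^2\Gamma^2\bar kL^2S^3$. Apply Theorem 4.6. ∎

**Proof of Proposition 4.14(b).** Let $\chi$ be a smooth cutoff that equals $1$ on $[-1,1]^{k_l+q_l}$ and is supported in $[-2,2]^{k_l+q_l}$. For $\|v\|\le1$ and $\|x\|\le B$, regard
$$F_{v,x}(w)=\chi(w)\,(v\cdot a)\,\varphi(u\cdot x)$$
as a function on the standard torus. With $\hat\nu_l(\omega)=\int e^{i\omega\cdot w}d\nu_l$, we have
$$\sup_{\|x\|\le B}\|f_{\nu_l}(x)\|=\sup_{v,x}\int F_{v,x}\,d\nu_l,\qquad\|\nu\|_e^2=\sum_{l,\omega}t_\omega^2|\hat\nu_l(\omega)|^2. \tag{9}$$

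The functions $F_{v,x}$ are uniformly bounded in $C^{2d+3}$. Their Fourier coefficients are therefore at most $C(1+\|\omega\|)^{-2d-3}$, which is a constant multiple of $(1+\|\omega\|)^{-d-1}t_\omega$. Since $\sum_\omega(1+\|\omega\|)^{-d-1}<\infty$, the Cauchy–Schwarz inequality gives
$$\|\nu\|_\phi^2\le C\sum_{l,\omega}(1+\|\omega\|)^{-d-1}\,t_\omega^2|\hat\nu_l(\omega)|^2 .$$
So Assumption 4.8 holds. Assumption 4.2 then holds with $\eta=0$ and $\Lambda=\Lambda_*$. Apply Theorems 4.6 and 4.10 and Proposition 4.11. ∎

### D.2 GCN with Lipschitz activations

**Proof of Lemma 4.15.**

*Step 1: Gibbs measures have log-Lipschitz densities.* Let $m$ be a Gibbs measure. Fix $l$, and write $\tilde\pi=\pi_l^{\epsilon\xi}$ and $\varrho=dm_l/d\tilde\pi$. Take rationals $s>s'>0$ and balls $O,O'$ with rational centres and radii. Suppose that
$$E=O\cap\{\varrho\ge s\}\qquad\text{and}\qquad E'=O'\cap\{\varrho\le s'\}$$
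both have positive $\tilde\pi$-measure. For small $\tau>0$, replace $\varrho$ by $\varrho-\tau\mathbf 1_E/\tilde\pi(E)+\tau\mathbf 1_{E'}/\tilde\pi(E')$.

By convexity of $x\log x$, the KL term increases by at most
$$\tau\big[\log(s'+\tau/\tilde\pi(E'))-\log(s-\tau/\tilde\pi(E))\big].$$
The map $w\mapsto\phi(w,x)$ is Lipschitz, uniformly over $\|x\|\le B$. By Lemma 4.13, the risk therefore increases by at most $C\tau\operatorname{diam}(E\cup E')$. Minimality of $m$ and the limit $\tau\to0$ give
$$\log(s/s')\le C\alpha\operatorname{diam}(E\cup E').$$

Remove the countably many sets of these two forms that are null. For the remaining points, shrinking the balls gives $\varrho(w)\le e^{C\alpha\|w-w'\|}\varrho(w')$. The function $\epsilon\xi$ and the logarithm of the prior density are Lipschitz. Hence $m_l$ has a Lebesgue density $p$ whose logarithm is $A$-Lipschitz on the cube, with $A=C(1+\alpha)$.

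*Step 2: each layer map is smooth.* Write $x=(x',1)$ and $u=(u',b)$, and extend $p$ by zero outside the cube. Let $\lambda$ be the side length of the cube. On each line in the $b$-direction,
$$\int|\partial_bp|\,db\le A\int p\,db,\qquad\sup_bp\le(\lambda^{-1}+A)\int p\,db,$$
where the first integral is over the interior of the cube. Including the two boundary jumps, the total variation of $p$ on that line is at most $(2/\lambda+3A)\int p\,db$.

Since $\varphi$ is Lipschitz and $u\cdot x$ has a density under $m_l$, we may differentiate under the integral:
$$\nabla_{x'}f_{m_l}(x)=\int a\,u'^{\top}\varphi'(t)\,p(a,u',t-u'\cdot x')\,dt\,da\,du'.$$
Translating a function by $s$ changes it in $L^1$ by at most $|s|$ times its total variation. So this Jacobian is $K$-Lipschitz in $x'$, with $K=L_\varphi(2/\lambda+3A)\le C(1+\alpha)$. The same holds for mixtures of two Gibbs measures.

*Step 3: propagation through the layers.* Let $m,m'$ be Gibbs measures and $\nu=m'-m$. Define
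$$E^l=H^l(m_\theta)-(1-\theta)H^l(m)-\theta H^l(m').$$
Fix a node and a layer $l$. Let $x_0,x_1,x_\theta$ be the inputs at this node under $m,m',m_\theta$, and let $f_0,f_1,f_\theta$ be the corresponding layer maps. Put $\bar x=(1-\theta)x_0+\theta x_1$. The row of $E^l$ at this node equals
$$[f_\theta(x_\theta)-f_\theta(\bar x)]+[f_\theta(\bar x)-(1-\theta)f_\theta(x_0)-\theta f_\theta(x_1)]+\theta(1-\theta)[f_{\nu_l}(x_0)-f_{\nu_l}(x_1)].$$
We bound the norms of the three terms.

- The first is at most $r\|E^{l-1}\|_{\rm row}$, since the aggregation is affine.
- The second is at most $\frac K2\theta(1-\theta)\|x_0-x_1\|^2$, by Step 2.
- The third is at most $\theta(1-\theta)L_\varphi\|\nu\|_{\rm var}\|x_0-x_1\|$.

By (8), $\|x_0-x_1\|\le C\|\nu\|_\phi$. Also $\|\nu\|_\phi\le C\|\nu\|_{\rm var}$, because the units are bounded. Induction from $E^0=0$ gives
$$\|E^L\|_{\rm row}\le C(1+\alpha)\,\theta(1-\theta)\,\|\nu\|_{\rm var}\|\nu\|_\phi .$$
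The readout is linear, and the loss is convex and Lipschitz. Hence
$$\ell(m_\theta,z)\le(1-\theta)\ell(m,z)+\theta\ell(m',z)+M\|E^L\|_{\rm row},$$
which proves the lemma. ∎

**Proof of Proposition 4.16.** The functions $F_{v,x}$ in (9) are uniformly bounded and uniformly Lipschitz. Mollify them at scale $s\in(0,1]$. This changes them by at most $Cs$ in the supremum norm, and all derivatives of the mollified functions up to order $d+2$ are at most $Cs^{-d-1}$. Parseval's identity, the Cauchy–Schwarz inequality and (9) give
$$\|\nu\|_\phi\le Cs\,\|\nu\|_{\rm var}+Cs^{-d-1}\|\nu\|_e .$$
Choose $s=c(1+\alpha)^{-2}$ with $c$ small. By Lemma 4.15 we then have $\alpha\beta\eta\le1/2$, while $\eta\le C$ and $\Lambda\le C(1+\alpha)^{2d+2}$. Apply Theorem 4.6, using $\epsilon\le1$. ∎

## Appendix E. Proof of Theorem 4.17

*Step 1: the two graphs.* Both graphs have three isolated nodes and label $1$, so $G(\mathbf A)=I$. The node features of $z_1$ are $(\tau,0),(\tau,0),(-2\tau,0)$. Those of $z_2$ are $(0,\tau),(0,\tau),(0,-2\tau)$. For $i=1,2$, define
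$$Q_i(m)=\frac12\Big[\int au\,dm_2\int au_i^3\,dm_1+\int au^3\,dm_2\,\Big(\int au_i\,dm_1\Big)^3\Big].$$
Expand $\tanh t=t-t^3/3+O(t^5)$ in both layers. The values $\tau,\tau,-2\tau$ have mean zero and mean cube $-2\tau^3$. Hence the output on $z_i$ is $\frac43\tau^3Q_i+O(\tau^5)$, and
$$\ell(m,z_i)=\log2-\tfrac23\tau^3Q_i(m)+O(\tau^5)$$
uniformly in $m$. Put $\sigma=\frac23\tau^3$ and $\delta_0=10^{-3}$. Fix $\tau$ so small that
$$|\ell(m,z_i)-\log2+\sigma Q_i(m)|\le\sigma\delta_0\qquad\text{for all }m\text{ and }i. \tag{10}$$

*Step 2: non-convexity.* Let $s_i=\int u_i^2\,dm_1$, so that $s_1+s_2\le1$. We have $|Q_i|\le\frac12(s_i+s_i^{3/2})\le s_i$. For an index with $s_i\le\frac12$, this improves to $|Q_i|\le\frac67s_i$. Therefore
$$|Q_1|+|Q_2|+\tfrac16\min_i|Q_i|\le1. \tag{11}$$

The Dirac measures $m_1=\delta_{(1,(1,0))}$ and $m_2=\delta_{(1,1)}$ give $(Q_1,Q_2)=(1,0)$, and symmetrically $(0,1)$ is attained. Conditioning $\pi$ on small neighbourhoods of these points gives $m^{(1)}$ and $m^{(2)}$ that attain these values within $\delta_0$ in each coordinate. They satisfy $\mathrm{KL}(m^{(i)}\|\pi)\le K_0$ for some finite $K_0$. Set $\alpha_0=(K_0+4)/(\sigma\delta_0)$.

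*Step 3: the minimizer jumps.* Fix $\xi$ with $\|\xi\|_*\le2$; the case $\xi=0$ is included. For $q\in[0,1]$ let $\mu^q=q\delta_{z_1}+(1-q)\delta_{z_2}$, and let $m$ minimize $\mathcal V^\alpha_\xi(\cdot,\mu^q)$. By (1), $\mathrm{KL}(m^{(i)}\|\pi^{\epsilon\xi})\le K_0+4$. Comparing $m$ with $m^{(1)}$ and $m^{(2)}$ and using (10), we get
$$qQ_1(m)+(1-q)Q_2(m)\ge\max(q,1-q)-4\delta_0. \tag{12}$$
Thus $|Q_1|+|Q_2|\ge1-8\delta_0$. By (11), $\min_i|Q_i|\le48\delta_0$, and so $|Q_1-Q_2|\ge1-104\delta_0$.

Let $\Delta(q)=\ell(m,z_1)-\ell(m,z_2)$ at the chosen minimizer. By (10), $|\Delta(q)|\ge\sigma/2$, and $\Delta(q)$ has the sign of $Q_2-Q_1$. If $q\ge3/4$ and $Q_1\le Q_2$, the left side of (12) is at most $\frac12(Q_1+Q_2)\le\frac12$, which is impossible. So $\Delta(q)<0$ for $q\ge3/4$. Symmetrically, $\Delta(q)>0$ for $q\le1/4$.

The function $V_\xi(q)=\min_m\mathcal V^\alpha_\xi(m,\mu^q)$ is concave and Lipschitz, with supergradient $\Delta(q)$. Hence $\Delta$ is non-increasing and changes sign at a point $q_\xi\in[1/4,3/4]$. Moreover,
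$$V_\xi(q)\le V_\xi(q_\xi)-\tfrac\sigma2|q-q_\xi|. \tag{13}$$

*Step 4: the error near the jump.* Take $\mu=\mu^p$ with $p\in[1/4,3/4]$, and let $\hat q$ be the empirical frequency of $z_1$. Then
$$\overline{\rm gen}_\xi=\mathbb E[(p-\hat q)\Delta(\hat q)].$$
The function $\Delta-\frac\sigma2\operatorname{sign}\Delta$ is non-increasing, so its covariance with $p-\hat q$ is non-negative. It follows that
$$\overline{\rm gen}_\xi\ge\tfrac\sigma2\,\mathbb E[(p-\hat q)\operatorname{sign}\Delta(\hat q)]\ge\tfrac\sigma2\big(\mathbb E|\hat q-p|-2|p-q_\xi|\big).$$

Let $Y=n(\hat q-p)$ and $v=p(1-p)\ge3/16$. Then $\mathbb EY^2=nv$ and $\mathbb EY^4=3n^2v^2+nv(1-6v)\le3n^2v^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt n}4 .$$
Consequently,
$$|p-q_\xi|\le\frac1{16\sqrt n}\quad\Longrightarrow\quad\overline{\rm gen}_\xi\ge\frac\sigma{16\sqrt n}. \tag{14}$$
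Taking $\xi=0$ and $p=q_0$ proves (a).

*Step 5: random tilts.* The event $\|\xi\|_*\le2$ has probability at least $1/2$. On it, (1) gives $|V_\xi-V_0|\le4\epsilon/\alpha$. Since $q_\xi$ maximizes $V_\xi$, we get $V_0(q_0)-V_0(q_\xi)\le8\epsilon/\alpha$. By (13),
$$|q_\xi-q_0|\le R:=\frac{16\epsilon}{\sigma\alpha}.$$

Cover $[q_0-R,q_0+R]\cap[1/4,3/4]$ by at most $1+16R\sqrt n$ intervals of radius $1/(16\sqrt n)$, with centres in $[1/4,3/4]$. For one of the centres $p$, the condition $\|\xi\|_*\le2$ and the hypothesis of (14) hold together with probability at least $1/(2+32R\sqrt n)$. For all other $\xi$ we have $\overline{\rm gen}_\xi\ge0$ by (3), which holds for any prior. Therefore, for $\mu=\mu^p$,
$$\overline{\rm gen}\ge\frac{\sigma}{32\big(\sqrt n+256\,\epsilon n/(\sigma\alpha)\big)}\ge c\min\Big\{\frac1{\sqrt n},\frac\alpha{\epsilon n}\Big\}.$$
This proves (b). ∎
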